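\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EL}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\Ab}{\mathfrak{A}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\nt}{\mathsf{nt}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\cc}{\mathsf{cc}}
\newcommand{\clash}{\mathit{clash}}
\newcommand{\full}{\mathit{full}}
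\newcommand{\all}{\mathit{all}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\DP}{\ensuremath{\mathsf{DP}}}
\newcommand{\SigP}{\ensuremath{\Sigma_2^{\mathsf P}}}
\newcommand{\PiP}{\ensuremath{\Pi_2^{\mathsf P}}}

\title{Less Is More: Short Proofs for ABox Abduction with\\
Combined Properties under Repair Semantics in \EL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ABox abduction asks which additional assertions would make a knowledge base
entail an observation. For inconsistent \EL{} knowledge bases under brave and
AR semantics, Haak, Koopmann, Mahmood and Turhan classified the combined
complexity of existence and verification of hypotheses that meet several
requirements at once. Their setting has flat ABoxes, atomic observations and no
fresh individuals. We give a short, self-contained proof of their whole
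classification in that setting. It rests on one lemma: over a single
individual, a TBox can evaluate positive Boolean formulas using auxiliary
concepts that no hypothesis can assert. Each reduction then amounts to a set of
atoms and two formulas, and a single reduction gives all \SigP{} lower bounds
for existence, under both semantics. We also settle a case that was left open:
verifying subset-minimal conflict-confining AR-hypotheses is \DP-complete.
\end{abstract}

\section{Introduction}

If a knowledge base does not entail an expected fact, one way to explain this
is to name facts that are missing. This is the task of \emph{ABox abduction}.
The expected fact is the \emph{observation}, and a set of assertions whose
addition yields it is a \emph{hypothesis}~\cite{COSS13,Koopmann21}. For
contradictory data, classical entailment is uninformative, and one reasons over
\emph{repairs}, the maximal consistent parts of the data. \emph{Brave}
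semantics accepts what follows from some repair~\cite{BR13}, and \emph{AR}
semantics what follows from all of them~\cite{LLRRS15}.

Not every hypothesis is a useful explanation. One may want it to be
\emph{non-trivial} (not to contain the observation), to stay within a given
\emph{signature}, to be \emph{conflict-confining} (to cause no new
contradictions), or to be minimal. These wishes can pull in different
directions.

\begin{example}
A room $m$ with sealed pipes has a window that is reported both open and
closed:
\begin{align*}
\T=\{\,&\mathit{Open}\sqcap\mathit{Closed}\sqsubseteq\bot,\quad
        \mathit{Leak}\sqcap\mathit{Sealed}\sqsubseteq\bot,\quad
        \mathit{Open}\sqcap\mathit{Rain}\sqsubseteq\mathit{Wet},\quad
        \mathit{Leak}\sqsubseteq\mathit{Wet}\,\},\\
\A=\{\,&\mathit{Open}(m),\ \mathit{Closed}(m),\ \mathit{Sealed}(m)\,\}.
\end{align*}
We observe $\mathit{Wet}(m)$. Under brave semantics, this is explained by
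$\{\mathit{Rain}(m)\}$ and by $\{\mathit{Leak}(m)\}$, but only the former is
conflict-confining. Under AR semantics every hypothesis is trivial, because a
repair with $\mathit{Closed}(m)$ and $\mathit{Sealed}(m)$ contains neither
$\mathit{Open}(m)$ nor $\mathit{Leak}(m)$.
\end{example}

\begin{table}[t]
\centering
\begin{tabular}{lccccccc}
\toprule
& \multicolumn{2}{c}{$N$} & \multicolumn{2}{c}{$N+\cc$}
& \multicolumn{2}{c}{$\cc$ alone} & \\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}\cmidrule(lr){6-7}
& brave & AR & brave & AR & brave & AR & Theorem\\
\midrule
Existence & \NP & \SigP & \SigP & \SigP & & & \ref{thm:exist}\\
Verification & \NP & \coNP & \DP & \coNP & & & \ref{thm:verify}\\
\quad $\subseteq$-minimal & \DP & \PiP & \DP & \DP\,$\dagger$
  & \DP & \DP\,$\dagger$ & \ref{thm:subset}\\
\quad $\leq$-minimal & \DP & \PiP & \PiP\,$\dagger$ & \PiP\,$\dagger$
  & \PiP & \coNP & \ref{thm:card}\\
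\quad $\subseteq_c$-minimal & \PiP & \PiP & & & & & \ref{thm:conf}\\
\bottomrule
\end{tabular}
\caption{Completeness results in combined complexity for \EL, with flat ABoxes
and no fresh individuals. Here $N$ stands for non-triviality, signature
restriction or both, and $\cc$ for conflict-confinement. Unmarked entries are
due to Haak et al.~\cite{HKMT-single,HKMT-combined}; those marked $\dagger$ are
not determined there. Blank cells concern $\cc$ in isolation or a minimality
condition that $\cc$ already implies.}
\label{tab:results}
\end{table}

Du, Wang and Shen~\cite{DWS15} studied abduction over inconsistent knowledge
bases under the IAR semantics. Haak, Koopmann, Mahmood and Turhan treated brave
and AR semantics, first for each requirement on its own~\cite{HKMT-single} and
then, for \EL, for combinations of requirements~\cite{HKMT-combined}.
Table~\ref{tab:results} shows the outcome for combinations. Its central
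existence result~\cite[Theorem~10]{HKMT-combined} is that conflict-confinement,
together with non-triviality or a signature, leads to \SigP-completeness under
both semantics. The proof uses a different reduction for each semantics. The
one for brave semantics has eleven groups of axioms, largely because a
hypothesis could cheat by asserting auxiliary concept names. Each such name has
to be blocked by a conflict, and each rule deriving it has to be guarded
against that conflict.

We remove this difficulty once, in Lemma~\ref{lem:encode}. Auxiliary concepts
take the form $\exists r.Q$, there is only one individual $m$, and one axiom
makes $r(m,m)$ inconsistent. No hypothesis can then interfere with them. We can
therefore specify a reduction by two positive Boolean formulas, one saying which
sets are inconsistent and one saying which sets entail the observation. For the
existence theorem, these are
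\[
  \bigvee_{z\in Z}(z\wedge\bar z)\ \vee\ (s\wedge\varphi)
  \qquad\text{and}\qquad
  s\wedge\bigwedge_{y\in Y}(y\vee\bar y).
\]
They work for both semantics because AR entailment and conflict-confinement
have the same effect here: each forces the atom $s$ into every repair. Small
changes to this pair give all \PiP{} lower bounds of the table. In particular,
one variant replaces the three separate AR reductions of~\cite{HKMT-combined}
for the three minimality criteria. We also show that verification of
$\subseteq$-minimal conflict-confining AR-hypotheses, which that paper places
between \coNP{} and \PiP, is \DP-complete.

We use no result of~\cite{HKMT-single,HKMT-combined} without proof, but we do
use ideas from there. These include letting repairs range over truth
assignments and testing minimality with a candidate that bypasses the encoded
formula; further borrowings are noted where they occur. An inconsistent role
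loop already appears in a DL-Lite example of
theirs~\cite[Example~15]{HKMT-single}. Hiding auxiliary names from the data
inside complex concepts is a technique from ontology-mediated querying with
$\mathcal{ALC}$~\cite{LW17,BCLW14}. Naming subformulas goes back to
Tseitin~\cite{Tseitin68}, and forcing a hypothesis to choose a value for each
existential variable is familiar from Eiter and Gottlob~\cite{EG95}.

\section{Preliminaries}

\EL{} concepts are built from concept names, $\top$ and $\bot$ using
$C\sqcap D$ and $\exists r.C$, with the usual semantics~\cite{BHLS17}. A
knowledge base (KB) $\K=\langle\T,\A\rangle$ consists of a finite set $\T$ of
inclusions $C\sqsubseteq D$, the TBox, and a finite set $\A$ of assertions, the
ABox. All assertions are \emph{flat}: they have the form $X(a)$ or $r(a,b)$ for
a concept name $X$ or a role name $r$. The class \DP{} consists of the
intersections of an \NP{} language with a \coNP{} language. We rely on two
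standard facts.
\begin{itemize}
\item Consistency of \EL{} KBs and entailment of concept assertions from them
are decidable in polynomial time~\cite{BBL05}.
\item For propositional formulas, satisfiability is \NP-complete and validity
is \coNP-complete. The problem \textsc{Sat-Unsat} (is $\varphi_1$ satisfiable
and $\varphi_2$ unsatisfiable?) is \DP-complete, and truth of quantified
formulas $\exists Y\forall Z\,\psi$ is \SigP-complete~\cite{Pap94}.
\end{itemize}

\subsection{Repair Semantics}

Fix a TBox $\T$; consistency and entailment of ABoxes are meant relative to it.
A \emph{repair} of an ABox $\B$ is a maximal consistent subset, and a
\emph{conflict} is a minimal inconsistent subset. We write $\Conf(\B)$ for the
set of conflicts of $\B$, which grows monotonically with $\B$. A subset of $\B$
is consistent iff it contains no conflict, and in that case it extends to a
repair. An assertion of $\B$ that lies in no conflict lies in every repair.

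A concept assertion $\alpha$ follows from $\B$ under \emph{brave} semantics if
some repair of $\B$ entails it, and under \emph{AR} semantics if every repair
does. For $\Sem\in\{\text{brave},\text{AR}\}$, this is written
$\langle\T,\B\rangle\models_\Sem\alpha$.

\subsection{ABox Abduction under Repair Semantics}

The following notions are those of~\cite{HKMT-single,HKMT-combined}.

\begin{definition}\label{def:problem}
An \emph{$\Sem$-abduction problem} consists of an inconsistent KB
$\K=\langle\T,\A\rangle$ and a concept assertion $\alpha$ with
$\K\not\models_\Sem\alpha$. An \emph{$\Sem$-hypothesis} for it is an ABox $\Hy$
such that $\langle\T,\A\cup\Hy\rangle\models_\Sem\alpha$ and all individuals of
$\Hy$ occur in $\K$ or $\alpha$. An ABox $\Hy$ is
\begin{itemize}
\item \emph{non-trivial} ($\nt$) if $\alpha\notin\Hy$;
\item \emph{$\Sigma$-restricted} ($\sig$) if all its names belong to a set
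$\Sigma$ given with the input;
\item \emph{conflict-confining} ($\cc$) if $\Conf(\A\cup\Hy)=\Conf(\A)$.
\end{itemize}
An ABox $\Hy'$ is \emph{better} than $\Hy$ with respect to $\subseteq$ if
$\Hy'\subsetneq\Hy$, with respect to $\leq$ if $|\Hy'|<|\Hy|$, and with respect
to $\subseteq_c$ if $\Conf(\A\cup\Hy')\subsetneq\Conf(\A\cup\Hy)$.
\end{definition}

\begin{definition}\label{def:tasks}
Fix $\Sem$ and a set $P\subseteq\{\nt,\sig,\cc\}$. A \emph{solution} is an
$\Sem$-hypothesis with all properties in $P$. Given an $\Sem$-abduction
problem, \emph{existence} asks whether there is a solution, and
\emph{verification} whether a given ABox is one. For
${\preceq}\in\{\subseteq,\leq,\subseteq_c\}$, \emph{$\preceq$-verification}
asks whether a given ABox is a solution that is \emph{$\preceq$-minimal}, meaning
that no solution is better with respect to $\preceq$.
\end{definition}

As in~\cite{HKMT-single}, inputs are promised to be $\Sem$-abduction problems.
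Throughout, $N$ denotes an arbitrary non-empty subset of $\{\nt,\sig\}$, and
$N+\cc$ abbreviates $N\cup\{\cc\}$.

\begin{observation}\label{obs:basic}\leavevmode
\begin{enumerate}
\item[(a)] A subset of $\Hy$ inherits each of $\nt$, $\sig$ and $\cc$ from
$\Hy$. If $\Hy$ is better than some ABox, then so are its subsets.
\item[(b)] If $\Hy$ is conflict-confining, the repairs of $\A\cup\Hy$ are the
sets $\R\cup(\Hy\setminus\A)$ with $\R$ a repair of~$\A$.
\end{enumerate}
\end{observation}

Part (a) follows from monotonicity of $\Conf$. In (b), all conflicts lie within
$\A$, so a subset of $\A\cup\Hy$ is consistent iff its intersection with $\A$
is. By (a), when we look for a solution, or for a better solution, we may
replace a hypothesis by any subset that is still a hypothesis.

\begin{lemma}\label{lem:tests}
In \EL, being a hypothesis is in \NP{} for brave semantics and in \coNP{} for
AR semantics. The test $\Conf(\B_1)\subseteq\Conf(\B_2)$, and hence
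conflict-confinement, is in \coNP. Every hypothesis contains a hypothesis of
size polynomial in $\K$ and $\alpha$.
\end{lemma}

\begin{proof}
Repairs and conflicts are recognised in polynomial time, by testing consistency
of the set itself and of the sets obtained by adding or removing one assertion.
So we can guess a repair that entails $\alpha$, a repair that does not, or a
conflict of $\B_1$ that is not contained in $\B_2$. An assertion whose concept
or role name is foreign to $\K$ and $\alpha$ can be made true in any model by
reinterpreting that name. Such assertions affect neither consistency nor
entailment of $\alpha$, and deleting them leaves polynomially many.
\end{proof}

\section{Complexity Results for Combined Properties}

All results in this section concern combined complexity for \EL, in the setting
of Definitions~\ref{def:problem} and~\ref{def:tasks}. We start with the
encoding that all reductions share.

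Fix an individual $m$, a finite set $V$ of concept names and a concept name
$O\notin V$. We identify a set $\B\subseteq V\cup\{O\}$ with the ABox
$\{X(m)\mid X\in\B\}$, and with the valuation that makes exactly the members of
$\B$ true. A \emph{positive formula} is built from names using $\wedge$ and
$\vee$, without constants. We write $\B\Vdash D$ if the valuation $\B$ satisfies
the formula $D$.

\begin{lemma}\label{lem:encode}
Let $F$ be a positive formula over $V\cup\{O\}$ and $G$ one over $V$. Put
$\B^+=\B\cup\{O\}$ if $\B\Vdash G$, and $\B^+=\B$ otherwise. One can compute in
polynomial time an \EL{} TBox $\T$ with the following properties.
\begin{enumerate}
\item[(a)] A set $\B\subseteq V\cup\{O\}$ is consistent iff $\B^+\nVdash F$. In
that case it entails $O(m)$ iff $O\in\B^+$.
\item[(b)] Let $\A\subseteq V$, and let $\Hy$ be any ABox with no individual
other than $m$. Under either semantics, whether $O(m)$ follows from
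$\A\cup\Hy$ is unchanged if $\Hy$ is replaced by $\Hy\cap(V\cup\{O\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a role name $r$ and translate the subformulas of $F$ and $G$ into
concepts. Let $X^*=X$ for names and $(D_1\wedge D_2)^*=D_1^*\sqcap D_2^*$. For
a disjunction $D=D_1\vee D_2$, let $D^*=\exists r.Q_D$ with a fresh concept name
$Q_D$. The TBox consists of $D_1^*\sqsubseteq D^*$ and $D_2^*\sqsubseteq D^*$
for each such disjunction, together with
\[
  G^*\sqsubseteq O,\qquad F^*\sqsubseteq\bot,\qquad
  \exists r.\exists r.\top\sqsubseteq\bot .
\]
By the last axiom, $r(m,m)$ is inconsistent on its own. Let $\B'$ be any ABox
over $m$ without $r(m,m)$, and let $\B=\B'\cap(V\cup\{O\})$.

In a model of $\T$, if the names true at $m$ satisfy a subformula $D$, then $m$
belongs to $D^*$, by induction on $D$. Hence $\B'$ entails all of $\B^+$, and is
inconsistent if $\B^+\Vdash F$.

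If $\B^+\nVdash F$, take the interpretation with domain $\{m\}$ that satisfies
exactly the assertions in $\B'\cup\B^+$. Add one $r$-successor $d$ of $m$, and
put $d$ into exactly those names $Q_D$ with $\B^+\Vdash D$. By induction, the
extension of $D^*$ is $\{m\}$ if $\B^+\Vdash D$, and empty otherwise. There is
no $r$-path of length two. So we have a model of $\T$ and $\B'$, and it
satisfies $O(m)$ only if $O\in\B^+$.

Thus the criteria in (a), evaluated on $\B$, decide consistency and entailment
for $\B'$. Taking $\B'=\B$ gives (a). It also follows that the repairs of
$\A\cup\Hy$ arise from those of $\A\cup(\Hy\cap(V\cup\{O\}))$ by adding the
remaining assertions of $\Hy$ other than $r(m,m)$, and that this addition does
not affect entailment of $O(m)$. This gives (b).
\end{proof}

We write $\Ab(\A,F,G)$ for the instance with this TBox, the ABox $\A$ and the
observation $O(m)$. Here $V$ is the set of names other than $O$ in $\A$, $F$
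and $G$. If a signature is required, it is $\Sigma=V\cup\{m\}$. By
Lemma~\ref{lem:encode}(b) and Observation~\ref{obs:basic}(a), only hypotheses
within $V\cup\{O\}$ need to be considered. Among these, $\nt$ and $\sig$ both
say that $\Hy\subseteq V$. In all reductions but one, $O$ does not occur in
$F$, and for $\B\subseteq V$ the lemma then reads:
\begin{quote}
$\B$ is inconsistent iff $\B\Vdash F$, and a consistent $\B$ entails the
observation iff $\B\Vdash G$.
\end{quote}

For a set $X$ of propositional variables, we use the literals in
$\Lit(X)=\{x,\bar x\mid x\in X\}$ as concept names. An \emph{assignment} to $X$
is a subset of $\Lit(X)$ with exactly one literal per variable. Input formulas
are taken in negation normal form and without constants, so they are positive
formulas over literals. Each reduction has a non-empty set $Z$ of variables such
that $\Lit(Z)\subseteq\A$ and $F$ has the disjunct
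\[
  \clash=\bigvee_{z\in Z}(z\wedge\bar z).
\]
We call the sets $\{z,\bar z\}$ with $z\in Z$ \emph{clashes}. They make the KB
inconsistent. Repairs always exist, since $\emptyset$ is consistent. Outside
Lemma~\ref{lem:ar}, we will always have $\A\nVdash G$, so no repair of $\A$
entails $O(m)$ and the instance is an abduction problem under both semantics.

\subsection{Existence}

Let $\Psi=\exists Y\forall Z\,\neg\varphi$, with $Y$ and $Z$ disjoint and
non-empty. An assignment $\sigma$ to $Y$ is a \emph{witness} if
$\sigma\cup\tau\nVdash\varphi$ for all assignments $\tau$ to $Z$. Thus $\Psi$ is
true iff it has a witness. With a fresh name $s$, define
\[
  F_0=\clash\vee(s\wedge\varphi),\qquad
  G_0=s\wedge\full,\qquad\text{where }
  \full=\bigwedge_{y\in Y}(y\vee\bar y).
\]

\begin{lemma}\label{lem:witness}
Consider an instance with $F=F_0$ and $V=\Lit(Y\cup Z)\cup\{s\}$, and let
$\sigma$ be an assignment to $Y$.
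\begin{enumerate}
\item[(a)] If $\sigma$ is a witness, the only conflicts of
$\Lit(Z)\cup\sigma\cup\{s\}$ are the clashes.
\item[(b)] If $\Lit(Z)\cup\sigma\subseteq\B\subseteq V$ and every repair of
$\B$ contains $s$, then $\sigma$ is a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A subset without a clash is contained in $\sigma\cup\tau\cup\{s\}$ for some
assignment $\tau$ to $Z$, and this set falsifies $F_0$.

(b) Let $\tau$ be an assignment to $Z$. The set $\sigma\cup\tau$ falsifies
$F_0$, so it extends to a repair of $\B$. That repair contains $s$ and
falsifies $F_0$, so it falsifies $\varphi$. Hence so does $\sigma\cup\tau$.
\end{proof}

\begin{theorem}\label{thm:exist}
In \EL, existence for $P=N+\cc$ is \SigP-complete under both brave and AR
semantics. For $P=N$, it is \NP-complete under brave semantics and
\SigP-complete under AR semantics.
\end{theorem}

\begin{proof}
For membership, guess a hypothesis of polynomial size and check it with an
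\NP{} oracle (Lemma~\ref{lem:tests}). For brave semantics and $P=N$, the check
is itself in \NP, so no oracle is needed.

All \SigP{} lower bounds follow from the next claim about
$\Ab_0=\Ab(\Lit(Z),F_0,G_0)$.

\begin{claim}\label{cl:main}
If $\sigma$ is a witness, then $\sigma\cup\{s\}$ is a conflict-confining
hypothesis for $\Ab_0$ under both semantics. Conversely, if some
$\Hy\subseteq V$ is an AR-hypothesis or a conflict-confining brave-hypothesis
for $\Ab_0$, then $\Psi$ is true.
\end{claim}

If $\sigma$ is a witness, then by Lemma~\ref{lem:witness}(a) the set
$\sigma\cup\{s\}$ is conflict-confining and lies in every repair. It satisfies
$G_0$, which proves the first part. For the second, some repair of $\A\cup\Hy$
satisfies $G_0$, so $\Hy$ contains $s$ and an assignment $\sigma$ to $Y$.
Moreover, every repair contains $s$. For an AR-hypothesis this holds because
every repair satisfies $G_0$, and for a conflict-confining one by
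Observation~\ref{obs:basic}(b). By Lemma~\ref{lem:witness}(b), $\sigma$ is a
witness. This proves the claim.

For \NP-hardness, let $\varphi$ be a formula over $Z$ and take
$\Ab_\varphi=\Ab(\Lit(Z),\clash,s\wedge\varphi)$. If $\varphi$ is satisfiable,
$\{s\}$ is a brave-hypothesis. Otherwise no consistent subset of $V$ satisfies
$\varphi$, so there is no solution.
\end{proof}

\subsection{Verification}

To treat the two semantics together, call a propositional formula
\emph{brave-true} if it is satisfiable and \emph{AR-true} if it is valid.

\begin{theorem}\label{thm:verify}
In \EL, verification under brave semantics is \NP-complete for $P=N$ and
\DP-complete for $P=N+\cc$. Under AR semantics it is \coNP-complete in both
cases.
\end{theorem}

\begin{proof}
Membership is given by Lemma~\ref{lem:tests}. In $\Ab_\varphi$, the candidate
$\{s\}$ is conflict-confining, and the resulting repairs are the sets
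$\tau\cup\{s\}$ for assignments $\tau$ to $Z$. So $\{s\}$ is a solution iff
$\varphi$ is $\Sem$-true. This gives the \NP{} and \coNP{} lower bounds.

For \DP-hardness, let $\varphi_1,\varphi_2$ be formulas over $Z$ and take
$\Ab(\Lit(Z),\,\clash\vee(s\wedge\varphi_2),\,s\wedge\varphi_1)$. The set
$\Lit(Z)\cup\{s\}$ has an inconsistent subset without a clash iff $\varphi_2$
is satisfiable. Thus $\{s\}$ is conflict-confining iff $\varphi_2$ is
unsatisfiable. In that case it is a brave-hypothesis iff $\varphi_1$ is
satisfiable.
\end{proof}

\subsubsection*{Adding Minimality Criteria}

Three lemmas each cover several criteria at once.

\begin{lemma}\label{lem:upper}
For all $P$, $\Sem$ and ${\preceq}\in\{\subseteq,\leq,\subseteq_c\}$,
$\preceq$-verification is in \PiP. For $P=N$ and brave semantics,
$\subseteq$-verification and $\leq$-verification are in \DP.
\end{lemma}

\begin{proof}
A candidate fails iff it is not a solution or there is a better solution of
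polynomial size. Once the latter is guessed, an \NP{} oracle performs all tests
(Lemma~\ref{lem:tests}). In the cases of the second statement, being a solution
and having a better solution are both in \NP.
\end{proof}

The next reduction adapts the two-element candidate
of~\cite[Theorem~14]{HKMT-combined} to both semantics.

\begin{lemma}\label{lem:dp}
Under both semantics, $\subseteq$-verification is \DP-hard for every $P$, and
$\leq$-verification is \DP-hard for $P=N$.
\end{lemma}

\begin{proof}
Let $\varphi_1,\varphi_2$ be formulas over $Z$ with no common variable. Deciding
whether $\varphi_1$ is $\Sem$-true and $\varphi_2$ is not is \DP-hard: for brave
it is \textsc{Sat-Unsat}, and for AR it is \textsc{Sat-Unsat} for the pair
$(\neg\varphi_2,\neg\varphi_1)$. With fresh names $s$ and $t$, take
\[
  \Ab\bigl(\Lit(Z),\ \clash,\ s\wedge\varphi_1\wedge(t\vee\varphi_2)\bigr)
\]
and the candidate $\{s,t\}$. All subsets of $V$ have all three properties. The
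candidate is a hypothesis iff $\varphi_1$ is $\Sem$-true. Every hypothesis
within $V$ contains $s$, so only $\{s\}$ can be better. This set is a hypothesis
iff $\varphi_1\wedge\varphi_2$ is $\Sem$-true, that is, iff both formulas are.
\end{proof}

For the \PiP{} lower bounds we reduce from falsity of $\Psi$. After adding dummy
variables, we may assume that $|Y|\geq2$ and that some $w\in Z$ does not occur in
$\varphi$. The candidate will always be the same set $L$, which is detected by
the formula $\all$:
\[
  L=\Lit(Y),\qquad \all=\bigwedge_{\ell\in L}\ell .
\]
As in the proof of~\cite[Theorem~14]{HKMT-combined}, the next reduction lets
some repairs check that every variable of $Y$ has a value, and exempts the
complete candidate from the test of $\varphi$.

\begin{lemma}\label{lem:ar}
For $P=N$ and AR semantics, $\preceq$-verification is \PiP-hard for each
${\preceq}\in\{\subseteq,\leq,\subseteq_c\}$.
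\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi'=w\wedge(\varphi\vee\all)$ does not change the
witnesses, since no assignment satisfies $\all$. We apply
Lemma~\ref{lem:witness} with $\varphi'$ to the instance $\Ab(\A,F,G)$, where
\[
  \A=\Lit(Z)\cup\{s\},\qquad
  F=\clash\vee(s\wedge\varphi'),\qquad
  G=\bigl(s\wedge(w\vee\full)\bigr)\vee\all .
\]
This is an AR-abduction problem, since a repair of $\A$ that contains $\bar w$
falsifies $G$.

The set $L$ is a hypothesis. Indeed, let $\R$ be a repair of $\A\cup L$. If
$L\subseteq\R$, then $\R\Vdash\all$. Otherwise, adding some $\ell\in L$ to $\R$
makes $F$ true. This creates no clash, so it makes $s\wedge\varphi'$ true, and
therefore $s,w\in\R$. In both cases $\R\Vdash G$.

Suppose that $\sigma$ is a witness. By Lemma~\ref{lem:witness}(a), the only
conflicts of $\A\cup\sigma$ are the clashes. So all its repairs contain
$\sigma\cup\{s\}$, and $\sigma$ is a hypothesis. It is a proper subset of $L$.
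Also, $\A\cup L$ has an additional conflict, because $L\cup\{s,w\}$ is
inconsistent and contains no clash. Hence $\sigma$ is better than $L$ in all
three senses.

Conversely, let a hypothesis $\Hy\subseteq V$ be better than $L$ in one of the
three senses. Then $L\not\subseteq\Hy$, so every repair of $\A\cup\Hy$ satisfies
$s\wedge(w\vee\full)$. A repair containing $\bar w$ must satisfy $\full$, so
$\Hy$ contains an assignment to $Y$. By Lemma~\ref{lem:witness}(b), this
assignment is a witness.
\end{proof}

We now go through the criteria. The AR case with $\cc$ in the first theorem
closes the gap in~\cite[Theorem~15]{HKMT-combined}.

\begin{theorem}\label{thm:subset}
In \EL, $\subseteq$-verification for $P=N$ is \DP-complete under brave semantics
and \PiP-complete under AR semantics. For every $P$ containing $\cc$, it is
\DP-complete under both semantics.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:upper}--\ref{lem:ar}, only membership for $\cc\in P$ remains.
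Being a solution is a \DP{} condition. By Observation~\ref{obs:basic}(a), a
solution $\Hy$ is minimal iff no proper subset is a hypothesis. Under brave
semantics, this is a \coNP{} condition.

Under AR semantics, Observation~\ref{obs:basic}(b) applies to every
$\Hy'\subseteq\Hy$. The repairs of $\A\cup\Hy'$ are therefore the sets
$\R\cup(\Hy'\setminus\A)$ for repairs $\R$ of $\A$, and these grow with $\Hy'$.
So within $\Hy$, supersets of hypotheses are hypotheses. Consequently, $\Hy$ is
minimal iff for each $h\in\Hy$ some repair of $\A\cup(\Hy\setminus\{h\})$ does
not entail $\alpha$. Guessing these $|\Hy|$ repairs shows that this is an \NP{}
condition. In both cases the conjunction is in \DP.
\end{proof}

The remaining reductions use $G_1=G_0\vee\all$. Three devices in the next two
proofs come from~\cite{HKMT-single,HKMT-combined}: the comparison with
$\{\alpha\}$, the guard that lets the observation be derived but not asserted,
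and the candidate with exactly one new conflict.

\begin{theorem}\label{thm:card}
In \EL, $\leq$-verification is
\begin{enumerate}
\item[(i)] \DP-complete under brave and \PiP-complete under AR semantics, for
$P=N$;
\item[(ii)] \PiP-complete under both semantics, for $P=N+\cc$;
\item[(iii)] \PiP-complete under brave and \coNP-complete under AR semantics,
for $P=\{\cc\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:upper}--\ref{lem:ar} give (i) and all \PiP{} upper bounds.

For (ii), take $\Ab_1=\Ab(\Lit(Z),F_0,G_1)$. Without $s$, the only conflicts are
clashes, so $L$ is a solution under both semantics. If $\sigma$ is a witness,
then by Claim~\ref{cl:main} the set $\sigma\cup\{s\}$ is a solution, of size
$|Y|+1<|L|$. Conversely, a smaller solution $\Hy\subseteq V$ does not contain
$L$. Then $G_1$ and $G_0$ agree on all subsets of $\A\cup\Hy$, and $\Psi$ is true
by Claim~\ref{cl:main}.

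For (iii) under brave semantics, we must also exclude hypotheses containing $O$.
Take
\[
  \Ab_2=\Ab\bigl(\Lit(Z),\ F_0\vee(O\wedge\bar w),\ w\wedge G_1\bigr).
\]
No solution contains $O$, since $\{O,\bar w\}$ would be a new conflict. If
$\B\subseteq V$ and $\B^+\Vdash O\wedge\bar w$, then $\B$ contains the clash
$\{w,\bar w\}$. So the same subsets of $V$ are consistent in $\Ab_1$ and in
$\Ab_2$. For a conflict-confining $\Hy\subseteq V$, the repairs are the sets
$\tau\cup(\Hy\setminus\A)$ for assignments $\tau$ to $Z$. Some $\tau$ contains
$w$, and $G_1$ mentions no name of $\A$. In either instance, such an $\Hy$ is
therefore a brave-hypothesis iff $\Hy\Vdash G_1$. The two instances thus have the
same solutions within $V$, and the argument for (ii) applies.

For (iii) under AR semantics, consider any abduction problem with a solution
$\Hy$. For every repair $\R$ of $\A$, the set $\R\cup(\Hy\setminus\A)$ is
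consistent and entails $\alpha$, so $\R\cup\{\alpha\}$ is consistent. Hence
$\alpha$ can be added consistently to every consistent subset of $\A$, and lies
in no conflict of $\A\cup\{\alpha\}$. This makes $\{\alpha\}$ a solution. Since
$\emptyset$ is not one, the minimal solutions are those of size one, which gives
membership in \coNP. Hardness follows from $\Ab_\varphi$ with the candidate
$\{s\}$.
\end{proof}

\begin{theorem}\label{thm:conf}
In \EL, $\subseteq_c$-verification for $P=N$ is \PiP-complete under both brave
and AR semantics.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:upper} and~\ref{lem:ar}, only hardness under brave semantics
remains. Take
\[
  \Ab_3=\Ab\bigl(\Lit(Z),\ F_0\vee(w\wedge\all),\ G_1\bigr).
\]
The set $L$ is consistent and satisfies $G_1$, so it is a solution. It causes
exactly one new conflict, namely $L\cup\{w\}$. Hence a solution $\Hy\subseteq V$
is better than $L$ iff it is conflict-confining, and such an $\Hy$ cannot contain
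$L$. Whenever $L\not\subseteq\Hy$, the formulas of $\Ab_3$ agree with those of
$\Ab_0$ on all subsets of $\A\cup\Hy$. This includes $\Hy=\sigma\cup\{s\}$ for
assignments $\sigma$ to $Y$. By Claim~\ref{cl:main}, a better solution therefore
exists iff $\Psi$ is true.
\end{proof}

\section{Conclusion and Outlook}

Theorems~\ref{thm:exist}, \ref{thm:verify} and
\ref{thm:subset}--\ref{thm:conf} establish Table~\ref{tab:results}. They include
Corollaries~9 and~11 and Theorems~10, 12, 14--17 and~19
of~\cite{HKMT-combined}, which make up its classification. In the lower bounds,
all reasoning about description logic models takes place in
Lemma~\ref{lem:encode}, and the quantifier alternation is handled by
Lemma~\ref{lem:witness}.

Our TBoxes use one role name. Haak et al.\ remark that several of their lower
bounds hold even for propositional Horn logic. The same is true of our
reductions whenever hypotheses are confined to $V$ from the start, by a
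signature or by being subsets of the candidate. One can then take $D^*=Q_D$ and
drop the axiom for $r$; part (a) of Lemma~\ref{lem:encode} still holds, with the
names $Q_D$ placed at $m$ instead of $d$. In the other cases our argument needs
the role, and we do not reprove their remark for them.

We have not addressed minimality in the number of conflicts, which
\cite{HKMT-combined} also leaves open. Lemma~\ref{lem:encode} may help with
lower bounds there, because when $O$ does not occur in $F$, the conflicts of
$\B\subseteq V$ are just the minimal subsets of $\B$ that satisfy $F$.

\end{document}
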